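\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sprod}[2]{#1^\top #2}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Short Proofs for Detecting and Exploiting Symmetry\\ in Benders Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benders decomposition (BD) replaces each block of variables of a mixed-integer
program by one variable that bounds the cost of the block. Hojny and Roy showed
that symmetries of the resulting master problem can be found by adding one node
per block to any symmetry detection graph of the original program. Their proof
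compares the optimal values of different subproblems.

We prove the theorem without this comparison: a feasible master solution comes
with a solution of the original program, and it suffices to permute both. This
also removes an intermediate claim that fails for general symmetry detection
graphs. In addition, we replace the two lemmas behind their result on the LP
relaxation of aggregated cuts by a single average.
\end{abstract}

\section{Introduction}\label{sec:intro}

Our starting point is a mixed-integer program (MIP) with block structure,
\begin{equation}\label{eq:mip}
  \min\bigl\{\sprod{c}{x}+\sprod{d}{y} :
  Ax\le b,\; x\in K,\;
  C_kx+D_ky_{I_k}\le f_k \text{ and } y_{I_k}\in K_k \text{ for all } k\in[t]\bigr\}.
\end{equation}
Here $x\in\R^n$, $y\in\R^m$, and $[t]\coloneqq\{1,\dots,t\}$. The blocks
$I_1,\dots,I_t$ partition~$[m]$, and each of $K,K_1,\dots,K_t$ is a product of
copies of~$\Z$ and~$\R$. Benders decomposition (BD)~\cite{Benders} moves
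block~$k$ into the subproblem
\[
  \varphi_k(x)\coloneqq
  \min\bigl\{\sprod{d_{I_k}}{w} : C_kx+D_kw\le f_k,\; w\in K_k\bigr\},
\]
whose value is $+\infty$ if it is infeasible and $-\infty$ if it is unbounded.
What remains is the master problem
\begin{equation}\label{eq:master}
  \min\bigl\{\sprod{c}{x}+z_1+\dots+z_t :
  Ax\le b,\; x\in K,\; z\in\R^t,\;
  \varphi_k(x)\le z_k \text{ for all } k\in[t]\bigr\}.
\end{equation}

A solver learns about $\varphi_k$ one cut at a time, so it cannot read the
symmetries of~\eqref{eq:master} from a constraint matrix. Hojny and
Roy~\cite{HR,HRipco} overcome this with symmetry detection
graphs~\cite{Hojny,Salvagnin}. Their main theorem~\cite[Thm.~2]{HR} turns any
such graph for~\eqref{eq:mip} into one for~\eqref{eq:master}. They also aggregate
a family of symmetric cuts into one inequality~\cite[Thm.~9]{HR} and compare the
two LP relaxations~\cite[Prop.~11]{HR}. The only proofs we are aware of are
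theirs. The proof of the main theorem goes through an identity between the
functions~$\varphi_k$, and the comparison of relaxations rests on two lemmas. We
therefore ask:
(Q1)~\emph{Is it necessary to compare subproblems in order to detect symmetries?}
(Q2)~\emph{Is there a direct reason why aggregation cannot tighten the LP
relaxation?}

\paragraph{Outline.}
Section~\ref{sec:detection} answers (Q1) by proving the main theorem from the
definitions. The proof in~\cite{HR} is already brief, and we keep its opening
observation about the graph. The gain lies in what must be checked afterwards: we
reindex one finite sum, where~\cite{HR} needs two optimization problems to have
the same value. That equality can fail under the hypotheses of the theorem, see
Example~\ref{ex:identity}. Section~\ref{sec:aggregation} answers (Q2) by taking
the mean of the symmetric cuts, which also removes a sign condition. None of our
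proofs invokes a result from the literature.

\section{Symmetry Detection}\label{sec:detection}

We first fix the terminology, which is that of~\cite{HR}. A permutation~$\pi$ of
the coordinates acts on a vector~$u$ by $\pi(u)_{\pi(i)}=u_i$. It is a
\emph{symmetry} of an optimization problem if it preserves the objective value of
every real vector and maps the feasible set onto itself. A \emph{symmetry
detection graph} (SDG) for the problem is a colored graph with one distinguished
node per variable, such that every automorphism permutes the distinguished nodes
and thereby induces a symmetry. Automorphisms are always required to preserve
colors.

\begin{theorem}[{\cite[Thm.~2]{HR}}]\label{thm:main}
  Let $G_1$ be an SDG for~\eqref{eq:mip} with distinguished nodes $v^x_i$,
  $i\in[n]$, and $v^y_j$, $j\in[m]$. Obtain $G_2$ by adding nodes
  $v^z_1,\dots,v^z_t$, which form a new color class, and joining $v^z_k$
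  to~$v^y_j$ by an uncolored edge for all $k\in[t]$ and $j\in I_k$. Then $G_2$,
  with distinguished nodes $v^x_i$ and~$v^z_k$, is an SDG for~\eqref{eq:master}.
\end{theorem}

In~\cite{HR}, the new class is that of the ``uncolored variable nodes''. Our
proof combines two classical ideas. The first is that BD is a projection,
see~\cite{Geoffrion}. The second is that a symmetry of an extended formulation
descends to the projection if it permutes the auxiliary variables among
themselves; this underlies the notion of a symmetric
extension~\cite{KPT,Yannakakis}.

\begin{proof}
  Let $F$ be the feasible set of~\eqref{eq:mip}. The constraint
  $\varphi_k(x)\le z_k$ says that subproblem~$k$ has a solution of cost at
  most~$z_k$. As the blocks are disjoint, $(x,z)$ is thus feasible
  for~\eqref{eq:master} if and only if it has a \emph{witness}, i.e., a
  vector~$y$ with
  \begin{equation}\label{eq:witness}
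    (x,y)\in F
    \qquad\text{and}\qquad
    \sum_{j\in I_k}d_jy_j\le z_k \quad\text{for all } k\in[t].
  \end{equation}

  An automorphism $\pi$ of~$G_2$ permutes the new nodes along with their
  neighborhoods, and it restricts to an automorphism of the SDG~$G_1$. Hence it
  permutes the $z$-, $y$-, and $x$-variables separately, satisfies
  $\pi(I_k)=I_{\pi(k)}$, and preserves $c$, $d$, and~$F$. In particular, it
  preserves the objective of~\eqref{eq:master}. If $y$ is a witness for $(x,z)$,
  then $\pi(y)$ is a witness for $(\pi(x),\pi(z))$, because
  $(\pi(x),\pi(y))\in F$ and, for all $k\in[t]$,
  \[
    \sum_{j\in I_{\pi(k)}}d_j\,\pi(y)_j
    =\sum_{j\in I_k}d_{\pi(j)}\,y_j
    =\sum_{j\in I_k}d_jy_j
    \le z_k=\pi(z)_{\pi(k)}.
  \]
  The same holds for $\pi^{-1}$, so $\pi$ is a symmetry of~\eqref{eq:master}.
\end{proof}

\begin{remark}
  Linearity of the constraints plays no role. The proof applies verbatim if $F$
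  is given by arbitrary conditions $x\in X$ and $(x,y_{I_k})\in Y_k$, $k\in[t]$.
  It also covers the case in which $\varphi_k$ is an infimum that need not be
  attained. Then $(x,z)$ is feasible if and only if $(x,z+\varepsilon\mathbf 1)$
  has a witness for every $\varepsilon>0$, and this condition is preserved since
  $\pi$ fixes the all-ones vector~$\mathbf 1$.
\end{remark}

\paragraph{Value Functions}
The proof in~\cite{HR} concludes by asserting that
\begin{equation}\label{eq:identity}
  \varphi_k(x)=\varphi_{\pi(k)}(\pi(x)),
\end{equation}
on the grounds that $\pi$ maps the variables of one subproblem to those of the
other. To compare the optimal values, one also has to relate the constraints of
the two subproblems. An SDG, however, only guarantees that $F$ as a whole is
preserved, and this is not enough.

\begin{example}\label{ex:identity}
  Take the linear program
  \[
    \min\{y_1+y_2 : y_1\ge x_1,\;\; y_2\ge 1-x_1,\;\; y_3=x_1+x_2,\;\; y_3=1\}
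  \]
  with blocks $I_k=\{k\}$, $k\in[3]$, and no constraints $Ax\le b$. Its feasible
  set is described by $x_1+x_2=y_3=1$, $y_1\ge x_1$, and $y_2\ge x_2$. Exchanging
  the indices $1$ and~$2$ in both $x$ and~$y$ is therefore a symmetry~$\pi$. Let
  $G_1$ have red nodes $v^x_1,v^x_2$, blue nodes $v^y_1,v^y_2$, a green
  node~$v^y_3$, and the edges $\{v^x_1,v^y_1\}$ and $\{v^x_2,v^y_2\}$. Its only
  nontrivial automorphism is~$\pi$, so it is an SDG, and $\pi$ extends to~$G_2$ by
  exchanging $v^z_1$ and~$v^z_2$. But $\varphi_1(x)=x_1$ and
  $\varphi_2(\pi(x))=1-x_2$ differ at $x=0$.
\end{example}

Identity~\eqref{eq:identity} does hold whenever $x$ extends to a point of~$F$, and
we obtain this as a consequence of Theorem~\ref{thm:main}. Indeed, for such~$x$,
the value $\varphi_k(x)$ is the infimum of~$z_k$ over all~$z$ for which $(x,z)$ is
feasible for~\eqref{eq:master}. The same is true at $\pi(x)$, and $\pi$ maps one
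set of feasible $z$-vectors onto the other.

\section{Cut Aggregation}\label{sec:aggregation}

We now turn to (Q2). Let $\mathcal G$ be a partition of~$[n]$, and let $\Pi$ be
the group of all permutations that map each $G\in\mathcal G$ to itself. For
$\alpha\in\R^n$, $\beta\in\R$, and a single cost variable~$z$, the cut
$\sprod{\alpha}{x}+\beta\le z$ generates the \emph{symmetric cut pool}
\begin{equation}\label{eq:pool}
  \sprod{\alpha}{\pi(x)}+\beta\le z,\qquad \pi\in\Pi.
\end{equation}
Write $x(G)\coloneqq\sum_{j\in G}x_j$, and let
$\alpha^1_G\ge\dots\ge\alpha^{|G|}_G$ list the numbers $\alpha_j$, $j\in G$.
Building on~\cite{Riise}, Hojny and Roy introduce variables $\zeta^k_G$ subject to
\begin{equation}\label{eq:link}
  k\,\zeta^k_G\;\le\;x(G)\;\le\;k-1+(|G|-k+1)\,\zeta^k_G,
  \qquad G\in\mathcal G,\; k\in[|G|],
\end{equation}
and replace the pool by the single inequality
\begin{equation}\label{eq:aggregated}
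  \sum_{G\in\mathcal G}\sum_{k=1}^{|G|}\alpha^k_G\,\zeta^k_G+\beta\le z.
\end{equation}
For suitable~$\zeta$, the left-hand side of~\eqref{eq:aggregated} is the maximum
of the left-hand sides of~\eqref{eq:pool} at a binary point, and their mean at a
fractional point. The binary case is the argument of~\cite{HR}, which we recall
for comparison.

\begin{theorem}[{\cite[Thm.~9]{HR}}]\label{thm:binary}
  Let $x\in\{0,1\}^n$ and $z\in\R$. Exactly one binary $\zeta$
  satisfies~\eqref{eq:link}, and for this~$\zeta$, \eqref{eq:pool}
  and~\eqref{eq:aggregated} are equivalent.
\end{theorem}

\begin{proof}
  Constraint~\eqref{eq:link} reads $0\le x(G)\le k-1$ if $\zeta^k_G=0$, and
  $k\le x(G)\le|G|$ if $\zeta^k_G=1$. This determines~$\zeta$, and the double sum
  in~\eqref{eq:aggregated} collects the $x(G)$ largest coefficients of each
  group~$G$. The numbers $\sprod{\alpha}{\pi(x)}$, $\pi\in\Pi$, are exactly the
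  sums that collect $x(G)$ coefficients from each~$G$, so the double sum is their
  maximum.
\end{proof}

\paragraph{LP Relaxation}
For fractional~$x$, the proof in~\cite{HR} picks the smallest feasible~$\zeta$. It
establishes feasibility by minimizing a quadratic expression~\cite[Lem.~12]{HR},
and it bounds the double sum using summation by parts~\cite[Lem.~13]{HR}. Neither
step is needed if $\zeta$ is the barycenter of the orbit of~$x$. Passing to this
barycenter is a standard device for symmetric linear programs,
see~\cite[Sec.~2]{BHJ}.

\begin{proposition}[{cf.~\cite[Prop.~11]{HR}}]\label{prop:relaxation}
  Let $(x,z)\in[0,1]^n\times\R$ satisfy~\eqref{eq:pool}. Then the values
  $\zeta^k_G\coloneqq\mu_G\coloneqq x(G)/|G|\in[0,1]$ satisfy~\eqref{eq:link}
  and~\eqref{eq:aggregated}.
\end{proposition}

\begin{proof}
  The two inequalities in~\eqref{eq:link} become $k\mu_G\le|G|\mu_G$ and
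  $(k-1)\mu_G\le k-1$, both of which hold. For $j\in G$, the mean of $\pi(x)_j$
  over $\pi\in\Pi$ is~$\mu_G$. The mean of the inequalities~\eqref{eq:pool} is
  therefore $\sum_{G\in\mathcal G}\mu_G\sum_{j\in G}\alpha_j+\beta\le z$, which
  is~\eqref{eq:aggregated}.
\end{proof}

The statement in~\cite{HR} is the case in which $\alpha$ is nonnegative and
vanishes outside a given set~$C$. Proposition~\ref{prop:relaxation} allows
arbitrary signs, and the same~$\zeta$ serves all pools at once.

\subsection*{Conclusion}
The detection theorem of Hojny and Roy holds because an automorphism of the
extended graph maps witnesses to witnesses. This argument works for every SDG of
the original program and never compares two subproblems. Their relaxation result
holds because, at the barycenter, the aggregated cut is the mean of the cuts that
it replaces.

\end{document}
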